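\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{From Zero-Loss Instances to Optimal Small-Loss Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakaue and Yoshida (2026) derive small-loss regret bounds in the random-order model from a family of average-stable $(1+\varepsilon)$-approximation algorithms. The exponent of the offline optimum $\OPT_T$ in their bound depends on how the sensitivity grows as $\varepsilon\to0$. We show that, for every problem with binary losses, stability on instances with optimum \emph{zero} is enough, and it always gives the exponent $1/2$. If an offline algorithm solves zero-loss instances of size $t$ with average sensitivity $d/t$, or just has leave-one-out error $d/t$ on them, then regret $O(\sqrt{d\,\OPT_T}+d\log T)$ is achievable on all instances. Neither term can be improved in general. The reduction needs no uniform convergence, convexity, or voting, and it only plays outputs of the given algorithm. Real-valued losses are covered through their sublevel sets.

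We obtain optimal reductions in the two neighboring models as well. With i.i.d.\ data, a realizable learner that reaches error $\varepsilon$ from $m$ samples yields an agnostic learner that reaches excess error $O(\varepsilon)$ from $O((m+1/\varepsilon)(1+L^\star/\varepsilon))$ samples, where $L^\star$ is the optimal risk. Earlier reductions of comparable generality use order $m/\varepsilon^2$ samples. In adversarial order, a realizable mistake bound $M$ yields regret $O(\sqrt{M\,\OPT_T}+M)$, with no dependence on the horizon.
\end{abstract}

\section{Introduction}
A \emph{small-loss} regret bound scales with the loss $\OPT_T$ of the best fixed decision rather than with the horizon $T$. Such bounds are usually derived from structure. Either the decision class is small, or the losses are smooth or convex. The \emph{random-order model}, in which an adversarial multiset arrives in uniformly random order, permits a different approach based on offline algorithms.

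\citet{DY23} showed that a $(1+\varepsilon)$-approximation algorithm with average sensitivity $O(\varphi(\varepsilon)/t)$ on inputs of size $t$ has small $(1+\varepsilon)$-approximate regret in this model. \citet{SY26} let $\varepsilon$ vary over time and obtained regret $\tilde O(\varphi^\star(\OPT_T))$, where $\varphi^\star$ is the concave conjugate of $\varphi$. For $\varphi(\varepsilon)\asymp\varepsilon^{-q}$, this is $\tilde O(\OPT_T^{q/(q+1)})$, and $q\ge3$ in each of their applications. Their theorem requires a stable algorithm at every accuracy, as well as stability under changes of accuracy. They ask whether the resulting bounds are tight, and which properties of offline algorithms make small-loss bounds possible.

One property is clearly necessary. Setting $\OPT_T=0$ in any small-loss bound shows that zero-loss instances must be easy. Is this property also sufficient, and at what rate? The difficulty is that a guarantee on zero-loss instances is void as soon as the input contains one wrong point, and the learner does not know which points are wrong.

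\subsection{Our contribution}
We answer this question for arbitrary decision spaces with losses in $\{0,1\}$, in three arrival models. All constants below are absolute.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Model & Given, on zero-loss instances & Obtained, on all instances & \\
\hline
Random order & leave-one-out error $d/t$ & regret $O(\sqrt{d\,\OPT_T}+d\log T)$ & Theorem~\ref{thm:main}\\
I.i.d. & leave-one-out error $d/t$ & excess risk $O(\sqrt{dL^\star/n}+d/n)$ & Theorem~\ref{thm:batch}\\
Adversarial & total expected loss $M$ & regret $O(\sqrt{M\,\OPT_T}+M)$ & Theorem~\ref{thm:adv}\\
\hline
\end{tabular}
\end{center}

For binary losses, the first row replaces the whole function $\varphi$ by a single value $\varphi(\varepsilon_0)$, removes the parameter-change assumption, and gives the exponent $1/2$ regardless of $q$. It also shows that \emph{any} small-loss bound, however it was proved, implies one of order $\tilde O(\sqrt{\OPT_T}+1)$ (Corollary~\ref{cor:self}). The second row implies that agnostic learning costs a factor of $O(1+L^\star/\varepsilon)$ more samples than realizable learning (Corollary~\ref{cor:pac}). This is the ratio known for VC classes, and it holds for every problem. Each reduction outputs only decisions produced by the given algorithm, so properness and other constraints on representation are preserved.

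The main idea is to run the given algorithm on a random \emph{feasible} subset $G$ of the past, meaning a subset on which some comparator has zero loss. In the simplest version, $G$ has probability proportional to $\lambda^{|G|}$. The normalizing constant of this distribution controls how often the next point conflicts with $G$. The symmetry of the distribution controls the loss on points that do not conflict. To avoid a logarithmic loss, we nest this construction over geometrically spaced scales and take a square root of the weights between consecutive scales.

\subsection{Related work}
\textbf{Small-loss regret bounds.} These are classical for experts \citep{CL06} and for smooth convex losses \citep{SST10}. \citet{S26} recently obtained horizon-free bounds for nonsmooth convex losses in adversarial order. His bounds improve those of \citet{SY26} for submodular minimization and $\ell_1$ regression to square-root rates. His method uses subgradients, whereas our decision space has no geometry.

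\textbf{Realizable-to-agnostic reductions.} \citet{HKLM22} run a realizable learner on all labelings of a sample of size $m$ and select among its outputs on fresh data. \citet{HMS25} use all subsets instead, which handles unbounded label spaces. These reductions preserve representation, but without a bound on the growth function they use order $m/\varepsilon^2$ samples. A realizable rate of $1/n$ then becomes $n^{-1/3}$. Boosting and compression \citep{DMY16} give $n^{-1/2}$ up to logarithms, but they require majority votes to be valid decisions. We know of no earlier reduction that attains the exponent $1/2$ in our generality.

Sharper results are known for particular problems. For binary VC classes, \citet{H16} determined the realizable rate, and \citet{HLZ24} obtained $\sqrt{dL^\star/n}+d/n$ outside a range of very small $L^\star$. We recall a 2026 preprint of Mathiasen, Qian and Zhivotovskiy that closes this range, and we claim no novelty for binary VC classes. For multiclass learning, \citet{CEH25} and \citet{D26} give bounds that are tight up to logarithms in terms of two dimensions. They can be smaller than ours because they use more than the realizable rate. \citet{QX26} study multiplicative leave-one-out inequalities.

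\textbf{Adversarial order.} The reduction of \citet{BPS09} gives regret $O(\sqrt{MT\log T})$ for binary classification. \citet{ABD21} removed the logarithm, and \citet{FHMM23} gave the small-loss form. For unbounded label spaces, the best bound we know is $O(\sqrt{MT\log T})$ \citep{HMRST23}. For set-valued feedback, the general bound of \citet{RST24} gives $\tilde O(M^{1/3}T^{2/3})$ when it is expressed through $M$ alone.

\textbf{Techniques.} Indexing experts by subsequences goes back to \citet{BPS09} and \citet{HMRST23}. Nested weights with scale-dependent learning rates are a form of algorithmic chaining \citep{CGGG17}. Our exchangeability step is a weighted version of the leave-one-out argument of \citet{HLW94} and the sampling lemma of \citet{GW01}. The use of the observed optimum $\OPT_t$ for tuning follows \citet{SY26}.

\section{Preliminaries}
Let $\mathcal X$ be an input space, $\Theta$ a decision space, and $\ell\colon\Theta\times\mathcal X\to[0,1]$ a loss. Comparators come from a nonempty set $\Theta_0\subseteq\Theta$, and proper learning is the case $\Theta_0=\Theta$. We assume that \emph{comparators have losses in $\{0,1\}$}. All maps are assumed measurable. If $\theta$ is the output of a randomized algorithm, $\ell(\theta,x)$ denotes the expectation over the algorithm's internal randomness.

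Occurrences in a multiset are labeled, so we use set notation and write $X+z$ and $X-z$ for insertion and deletion. Let $\OPT(X)=\min_{\theta\in\Theta_0}\sum_{x\in X}\ell(\theta,x)$. We call $G$ \emph{feasible} if $\OPT(G)=0$. Subsets of feasible multisets are feasible, and a largest feasible subset of $X$ has size $|X|-\OPT(X)$.

In round $t=1,\dots,T$, the learner plays $\theta_t$ and then observes $x_t$. Write $X_t=\{x_1,\dots,x_t\}$, $\OPT_t=\OPT(X_t)$, and $H_T=\sum_{t\le T}1/t$. The regret is $\Reg_T=\E\sum_t\ell(\theta_t,x_t)-\OPT_T$. In the random-order model, $X_T$ is fixed and its order is uniform. Evaluating an optimal comparator for $X_T$ on the prefix $X_t$ gives
\begin{equation}\label{eq:prefix}
\E[\OPT_t]\le (t/T)\,\OPT_T .
\end{equation}

\begin{assumption}[Zero-loss guarantee]\label{as:loo}
There are $d\ge1$, $\delta\ge0$, and a randomized algorithm $\A$ from feasible multisets to $\Theta$ such that, for every feasible $G$,
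\[
\sum_{x\in G}\ell(\A(G-x),x)\le d+\delta|G| .
\]
\end{assumption}
The main case is $\delta=0$. The term $\delta|G|$ lets us treat slower rates.

\textbf{Average sensitivity.} The average sensitivity of $\A$ on $G$ is $\frac1{|G|}\sum_{x\in G}\mathrm{TV}(\A(G),\A(G-x))$, where $\mathrm{TV}$ is the total variation distance. We have $\ell(\A(G-x),x)\le\ell(\A(G),x)+\mathrm{TV}(\A(G),\A(G-x))$. Thus, an algorithm that solves feasible instances exactly, with average sensitivity $d/|G|$ on them, satisfies Assumption~\ref{as:loo} with $\delta=0$. Likewise, the offline assumption of \citet{SY26} at any one accuracy $\varepsilon_0$ gives $d=\max\{1,\varphi(\varepsilon_0)/2\}$ and $\delta=O(1/T)$.

\section{Batch-to-online transformation with nested feasible subsets}\label{sec:bto}
For $j\ge0$, let $\lambda_j=2^{-j}$. Set $\mu_0=\gamma_0=1$, and for $j\ge1$ set
\[
1+\mu_j=\frac{1+\lambda_j}{\sqrt{1+2\lambda_j}},\qquad \gamma_j=\frac32\lambda_j .
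\]
From $1+\lambda-\sqrt{1+2\lambda}=\lambda^2/(1+\lambda+\sqrt{1+2\lambda})$, we get
\begin{equation}\label{eq:mu}
4^{-j}/5\le\mu_j\le4^{-j}\qquad\text{for all }j\ge0 .
\end{equation}
For multisets $X$ and $G$, define
\begin{equation}\label{eq:W}
W_{-1}^X(G)=\one[G\text{ is feasible}],\qquad
W_j^X(G)=\sum_{B\subseteq X}\mu_j^{|B|}\sqrt{W_{j-1}^X(G\cup B)} .
\end{equation}
Here $B$ may overlap $G$, and $G$ need not be contained in $X$. The following facts hold for all $j\ge0$. Each follows by induction, using $1+\mu_0=1+\lambda_0$ and $(1+\mu_j)\sqrt{1+\lambda_{j-1}}=1+\lambda_j$.
\begin{itemize}
\item[(W1)] $W_j^X(G)>0$ if and only if $G$ is feasible. It is nondecreasing in $X$ and nonincreasing in $G$.
\item[(W2)] If $z\notin X$, then $W_j^{X+z}(G+z)=(1+\lambda_j)W_j^X(G+z)$.
\item[(W3)] If $F$ is feasible and $G\subseteq F$, then $W_j^F(G)=(1+\lambda_j)^{|F|}$.
\end{itemize}

Fix $J=\lceil\log_2(T+1)\rceil$. The \emph{chain on $X$} starts from $G_{J+1}=\emptyset$. For $j=J,\dots,0$, it draws $B_j\subseteq X$ with probability
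\begin{equation}\label{eq:chain}
\mu_j^{|B_j|}\sqrt{W_{j-1}^X(G_{j+1}\cup B_j)}\Big/W_j^X(G_{j+1})
\end{equation}
and sets $G_j=G_{j+1}\cup B_j$. The sets $G_J\subseteq\dots\subseteq G_0$ are feasible. We write $\E_X$ for expectation over this chain. Finally, let $K(X)=\lfloor\log_2\sqrt{1+\OPT(X)/d}\rfloor$, which lies between $0$ and $J$ when $|X|\le T$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1.} In round $t$, draw the chain on $X_{t-1}$. Go through the levels $j=K(X_{t-1}),\dots,0$, stopping at level $j$ with probability $\gamma_j$ if it is reached. At the stopping level, play $\theta_t=\A(G_j)$.
\end{minipage}}
\end{center}

We analyze the effect of a new point $z\notin X$. For feasible $G\subseteq X$, define $q_j(G)$ for $j\ge-1$ and $s_j(G)$ for $j\ge0$ by
\[
q_j(G)=\frac{W_j^X(G+z)}{W_j^X(G)}\in[0,1],\qquad
1+\lambda_js_j(G)=\frac{W_j^{X+z}(G)}{W_j^X(G)} .
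\]
The number $q_j$ measures how compatible $z$ is with $G$, and $s_j$ measures how much $z$ increases the weight. By \eqref{eq:W} and \eqref{eq:chain},
\begin{equation}\label{eq:q}
q_j(G_{j+1})=\E_X\Big[\sqrt{q_{j-1}(G_j)}\;\Big|\;G_{j+1}\Big].
\end{equation}

\begin{lemma}[Growth of the weights]\label{lem:growth}
We have $s_0=q_0$ and $0\le s_j\le q_j$ for all $j\ge0$. For $j\ge1$,
\begin{equation}\label{eq:s}
s_j(G_{j+1})\le(1-\gamma_j)\,\E_X[s_{j-1}(G_j)\mid G_{j+1}]+\gamma_j\,q_j(G_{j+1}).
\end{equation}
\end{lemma}
\begin{proof}
Nonnegativity follows from (W1). Split the sum defining $W_j^{X+z}(G_{j+1})$ according to whether $z\in B$. For $j=0$, this gives $s_0=q_0$. For $j\ge1$, write $\lambda=\lambda_j$, $s=s_{j-1}(G_j)$, and $v=\sqrt{q_{j-1}(G_j)}$. Using (W2), the split gives
\[
1+\lambda s_j(G_{j+1})=\E_X\big[\sqrt{1+2\lambda s}+cv\;\big|\;G_{j+1}\big],
\quad\text{where }c=\mu_j\sqrt{1+2\lambda}=\frac{\lambda^2}{1+\lambda+\sqrt{1+2\lambda}}\le\frac{\lambda^2}2 .
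\]
By induction, $\sqrt s\le v\le1$. Therefore,
\[
1+\lambda s-\sqrt{1+2\lambda s}=\frac{\lambda^2s^2}{1+\lambda s+\sqrt{1+2\lambda s}}\ge cs^2
\quad\text{and}\quad
s-s^2=\sqrt s(1+\sqrt s)(\sqrt s-s)\le2(v-s).
\]
It follows that
\[
\sqrt{1+2\lambda s}+cv\le1+\lambda s+c(v-s^2)\le1+\lambda s+3c(v-s)\le1+\lambda\big((1-\gamma_j)s+\gamma_jv\big).
\]
Taking the conditional expectation and using \eqref{eq:q} proves \eqref{eq:s}. Since $s\le v$, it also proves $s_j\le q_j$.
\end{proof}

Let $y_t=1-s_J(\emptyset)\in[0,1]$, evaluated at $X=X_{t-1}$ and $z=x_t$. Also define
\[
e_j(X,z)=\E_X\Big[\sqrt{q_{j-1}(G_j)}\;\ell(\A(G_j),z)\Big].
\]

\begin{proposition}[Loss decomposition]\label{prop:decomp}
For every arrival order and every $t$, Algorithm 1 satisfies
\[
\ell(\theta_t,x_t)\le
\underbrace{\big(1+10\cdot2^{-K(X_{t-1})}\big)y_t}_{\text{conflict cost }\alpha_t}
+\underbrace{\textstyle\sum_{j=0}^{K(X_t)}\gamma_j\,e_j(X_{t-1},x_t)}_{\text{zero-loss learning cost }\beta_t}.
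\]
\end{proposition}
\begin{proof}
Write $X=X_{t-1}$, $z=x_t$, $K=K(X)$, and $\bar q_j=\E_X\sqrt{q_{j-1}(G_j)}$. The algorithm stops at level $j\le K$ with probability $\pi_j^K=\gamma_j\prod_{i=j+1}^K(1-\gamma_i)\le\gamma_j$, and these probabilities sum to one. Since $l\le(1-v)+vl$ for $l,v\in[0,1]$,
\[
\ell(\theta_t,z)\le\sum_{j\le K}\pi_j^K(1-\bar q_j)+\sum_{j\le K}\gamma_je_j(X,z).
\]
The second sum is at most $\beta_t$ because $K\le K(X_t)$. For the first sum, iterating \eqref{eq:s} gives $s_J(\emptyset)\le\sum_{j\le J}\pi_j^J\bar q_j$. Hence, with $P_K=\prod_{i>K}(1-\gamma_i)$,
\[
y_t\ge\sum_{j\le J}\pi_j^J(1-\bar q_j)\ge P_K\sum_{j\le K}\pi_j^K(1-\bar q_j).
\]
For $K\ge2$, we have $P_K\ge1-\frac322^{-K}\ge\frac58$. Also $P_1\ge(\frac58)^2$ and $P_0\ge\frac14(\frac58)^2$. In each case, $1/P_K\le1+10\cdot2^{-K}$.
\end{proof}

\section{Small-loss regret bound}
We bound the two costs in Proposition~\ref{prop:decomp} separately. Only the second uses the random order or Assumption~\ref{as:loo}.

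\subsection{Bounding conflict cost}
\begin{lemma}\label{lem:conflict}
For every arrival order, $\sum_{t=1}^T\alpha_t\le\OPT_T+40\sqrt{d\,\OPT_T}+11$.
\end{lemma}
\begin{proof}
Let $\lambda=\lambda_J\le1/T$. Applying (W1) and (W3) to a largest feasible subset of $X_t$ gives
\[
\prod_{\tau\le t}\big(1+\lambda(1-y_\tau)\big)=W_J^{X_t}(\emptyset)\ge(1+\lambda)^{t-\OPT_t}.
\]
Divide by $(1+\lambda)^t$, take logarithms, and use $\log(1+x)\le x$ on both sides. This yields $\sum_{\tau\le t}y_\tau\le(1+\lambda)\OPT_t$ for every $t$. The coefficients $a_t=1+10\cdot2^{-K(X_{t-1})}$ are positive and nonincreasing, so summation by parts gives
\[
\sum_ta_ty_t\le(1+\lambda)\sum_ta_t(\OPT_t-\OPT_{t-1})\le11+\sum_ta_t(\OPT_t-\OPT_{t-1}).
\]
Each increment is $0$ or $1$. When the optimum rises from $i-1$ to $i$, we have $a_t\le1+20\sqrt{d/(d+i-1)}\le1+20\sqrt{d/i}$. Summing over $i\le\OPT_T$ completes the proof.
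\end{proof}

\subsection{Bounding zero-loss learning cost}
\begin{lemma}\label{lem:learn}
Under the random-order model and Assumption~\ref{as:loo},
\[
\E[\beta_t\mid X_t]\le42\,\frac{d+\sqrt{d\,\OPT_t}}t+48\delta .
\]
\end{lemma}
\begin{proof}
Write $Z=X_t$. Fix $z\in Z$ and a level $j$, and let $X=Z-z$. Consider a path $(B_J,\dots,B_j)$ that has positive probability in the chain on $X$. We compare it with the path $(B_J,\dots,B_{j+1},B_j+z)$ in the chain on $Z$. Put $R_i=W_i^Z(G_{i+1})/W_i^X(G_{i+1})$, which is at most $1+\lambda_i$ by Lemma~\ref{lem:growth}. By \eqref{eq:chain}, the probability of the second path divided by that of the first is
\[
\mu_j\sqrt{\frac{W_{j-1}^Z(G_j+z)}{W_{j-1}^X(G_j)}}\cdot\frac1{R_J}\prod_{i=j}^{J-1}\frac1{\sqrt{R_i}}
\;\ge\;\frac{\mu_j}{\mathrm e}\sqrt{q_{j-1}(G_j)} .
\]
Here we used (W1) and $\lambda_J+\frac12\sum_{i=j}^{J-1}\lambda_i=\lambda_j\le1$. The correspondence between paths is injective, so
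\[
e_j(Z-z,z)\le\frac{\mathrm e}{\mu_j}\,\E_Z\big[\one[z\in G_j]\,\ell(\A(G_j-z),z)\big].
\]
The chain on the right no longer depends on $z$. Summing over $z$ and applying Assumption~\ref{as:loo} to the feasible set $G_j$ gives
\[
\sum_{z\in Z}e_j(Z-z,z)\le\frac{\mathrm e}{\mu_j}\big(d+\delta\,\E_Z|G_j|\big).
\]
By (W1), adding a point to $B_i$ multiplies its probability in \eqref{eq:chain} by at most $\mu_i$. Each point therefore belongs to $B_i$ with probability at most $\mu_i$, and \eqref{eq:mu} gives $\E_Z|G_j|\le\frac434^{-j}t$. Given $X_t$, the point $x_t$ is uniform in $X_t$. Using \eqref{eq:mu} again, we obtain
\[
\E[e_j(X_{t-1},x_t)\mid X_t]\le14\cdot4^jd/t+19\delta .
\]
The claim follows because, for $K=K(X_t)$, we have $\sum_{j\le K}\gamma_j4^j\le3\cdot2^K$, $\sum_j\gamma_j\le5/2$, and $2^Kd\le d+\sqrt{d\,\OPT_t}$.
\end{proof}

\subsection{Regret bound}
\begin{theorem}[Random order]\label{thm:main}
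Under the random-order model and Assumption~\ref{as:loo}, Algorithm 1 achieves
\[
\Reg_T\le124\sqrt{d\,\OPT_T}+53\,dH_T+48\,\delta T .
\]
\end{theorem}
\begin{proof}
By Jensen's inequality and \eqref{eq:prefix}, $\sum_t\E\sqrt{d\,\OPT_t}/t\le2\sqrt{d\,\OPT_T}$. Lemma~\ref{lem:learn} then gives $\sum_t\E\beta_t\le42dH_T+84\sqrt{d\,\OPT_T}+48\delta T$. Combine this with Lemma~\ref{lem:conflict} and Proposition~\ref{prop:decomp}, and use $11\le11dH_T$.
\end{proof}
Appendix~\ref{app:lower} gives a problem on which both of the first two terms are necessary, up to replacing $H_T$ by $\log(1+T/d)$.

\textbf{Necessity of the assumption.} Assumption~\ref{as:loo} follows from any form of realizable learnability. Write $L_P(\theta)=\E_{x\sim P}\ell(\theta,x)$ for the risk under a distribution $P$. An \emph{$(m,\varepsilon)$-realizable learner} is an algorithm that has expected risk at most $\varepsilon$ from $m$ i.i.d.\ samples whenever the support of $P$ is finite and feasible. The next lemma is a variant of a standard resampling argument (see \citealp{DKY24}) and is proved in Appendix~\ref{app:pac}.

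\begin{lemma}\label{lem:pac}
An $(m,\varepsilon)$-realizable learner yields an algorithm that satisfies Assumption~\ref{as:loo} with $d=1+6\varepsilon m$ and $\delta=6\varepsilon$.
\end{lemma}

\begin{corollary}[Self-improvement]\label{cor:self}
Suppose that some learner has random-order regret at most $M_T$ on all feasible multisets of size $T$, where $M_T\ge1$. Then some learner has random-order regret $O(\sqrt{M_T\OPT_T}+M_TH_T)$ on all multisets of size $T$.
\end{corollary}
\begin{proof}
An i.i.d.\ sample is in random order given its multiset. A uniformly chosen iterate of the first learner is therefore a $(T,M_T/T)$-realizable learner. Apply Lemma~\ref{lem:pac} and Theorem~\ref{thm:main}.
\end{proof}
Thus, a problem with binary losses has a small-loss bound, up to polylogarithmic factors in $T$, exactly when its zero-loss instances have polylogarithmic regret. Whenever it has one, the exponent $1/2$ is attainable.

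\section{Application to agnostic learning}
We now consider i.i.d.\ samples from an arbitrary distribution $P$. Let $L^\star=\inf_{\theta\in\Theta_0}L_P(\theta)$. A uniformly random iterate of Algorithm 1 has an extra term $dH_n/n$ in its risk bound. We remove the logarithm by discarding early iterates when a second candidate passes a test.

\begin{theorem}[I.i.d.\ data]\label{thm:batch}
Under Assumption~\ref{as:loo}, there is a learner that uses at most $3n$ samples, does not know $L^\star$, and returns an output $\hat\theta$ of $\A$ with
\[
\E L_P(\hat\theta)\le L^\star+O\Big(\sqrt{dL^\star/n}+d/n+\delta\Big).
\]
\end{theorem}
\begin{proof}
Run Algorithm 1 with $T=n$ on the first $n$ samples. Since $\E\OPT_t\le tL^\star$, Proposition~\ref{prop:decomp} and Lemmas~\ref{lem:conflict} and~\ref{lem:learn} give
\begin{equation}\label{eq:iter}
\E L_P(\theta_t)\le r_t+\frac{42d}t,\qquad
\frac1n\sum_{t\le n}r_t\le L^\star+124\sqrt{\frac{dL^\star}n}+\frac{11}n+48\delta,
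\end{equation}
where $r_t=\E\alpha_t+42\sqrt{dL^\star/t}+48\delta\ge0$. Run the algorithm independently on $n$ further samples, and let $\theta^\circ$ be its realized decision at a uniformly random time in $(n/2,n]$. By \eqref{eq:iter}, its risk $L^\circ=L_P(\theta^\circ)$ satisfies $\E L^\circ=O(L^\star+d/n+\delta)$.

Draw $t$ uniformly from $\{1,\dots,n\}$ and let $k=\lfloor t/d\rfloor$. For each of $k$ fresh samples $x$, toss a coin that shows heads with probability $\ell(\theta^\circ,x)$. Return $\theta^\circ$ if no coin shows heads, and return $\theta_t$ otherwise. The test is independent of $\theta_t$. Given $t$ and $\theta^\circ$, the expected risk is therefore at most
\[
L^\circ(1-L^\circ)^k+\min\{1,kL^\circ\}\Big(r_t+\frac{42d}t\Big)
\le r_t+43\min\Big\{L^\circ,\frac dt\Big\}\le r_t+43\sqrt{\frac{dL^\circ}t}.
\]
The first inequality uses $kd/t\le1$ and $x(1-x)^k\le1/(k+1)\le d/t$ for $x\in[0,1]$. Averaged over $t$ and $\theta^\circ$, the last term is $O(\sqrt{d\,\E L^\circ/n})=O(\sqrt{dL^\star/n}+d/n+\delta)$. Together with \eqref{eq:iter}, this proves the claim.
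\end{proof}

\begin{corollary}[Cost of agnostic learning]\label{cor:pac}
If a problem has an $(m,\varepsilon)$-realizable learner, then $O((m+1/\varepsilon)(1+L^\star/\varepsilon))$ samples suffice for expected excess risk $O(\varepsilon)$. If the realizable learner is proper, so is the agnostic one.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:pac} and Theorem~\ref{thm:batch}. For $n\ge(m+1/\varepsilon)(1+L^\star/\varepsilon)$, we have $d/n\le6\varepsilon$ and $dL^\star/n\le6\varepsilon^2$.
\end{proof}
The factor $1+L^\star/\varepsilon$ cannot be improved. A class of VC dimension $D$ has $m=O(D/\varepsilon)$ \citep{HLW94}, whereas it needs $\Omega(DL^\star/\varepsilon^2+D/\varepsilon)$ samples in the agnostic case \citep[Chapter 14]{DGL96}.

\section{Extension to adversarial order}\label{sec:adv}
Assumption~\ref{as:loo} is not enough in adversarial order, as thresholds show. The corresponding hypothesis is an online algorithm $\A$ with bounded total expected loss on feasible sequences. The symmetry used in Lemma~\ref{lem:learn} is then unavailable, but the square-root recursion still applies.

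\begin{theorem}[Adversarial order]\label{thm:adv}
Let $M\ge1$ be an integer. Suppose that $\sum_{i\le k}\ell(\A(g_1,\dots,g_{i-1}),g_i)\le M$ for every feasible sequence $g_1,\dots,g_k$. Then there is a learner that plays only outputs of $\A$ and satisfies, for every sequence and every $T$,
\[
\Reg_T\le684\sqrt{M\,\OPT_T}+171M .
\]
\end{theorem}
The proof is in Appendix~\ref{app:adv}. It puts the observed loss of $\A$ into the weights, in place of feasibility. When the copy of $\A$ at one level errs on a point, the next level processes that point at a slightly lower rate. This reduction compensates for the disagreement between the two levels, and its total cost is $O(M)$ per level.

\section{Further applications}
\textbf{Real-valued losses.} Suppose now that comparators have losses in $[0,1]$. The \emph{sublevel problem} has inputs $(x,c)\in\mathcal X\times[0,1]$ and binary loss $\one[\ell(\theta,x)>c]$. Its zero-loss instances are the satisfiable systems of constraints $\ell(\theta,x_i)\le c_i$.

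\begin{corollary}\label{cor:real}
If the sublevel problem satisfies Assumption~\ref{as:loo}, then the bounds of Theorems~\ref{thm:main} and~\ref{thm:batch} hold for $\ell$.
\end{corollary}
\begin{proof}
Attach an independent uniform $c_t\in[0,1]$ to each $x_t$. This preserves the arrival model, the learner's expected loss, and $L^\star$. The expected optimum of the new instance is at most $\OPT_T$. Jensen's inequality finishes the proof.
\end{proof}

\textbf{Quasi-convex losses.} Let $\Theta=\Theta_0\subset\R^D$ be compact and convex, and suppose that every sublevel set of $\ell(\cdot,x)$ is closed and convex. Let $\A$ return the point of minimum norm that satisfies the given constraints. The following argument is standard \citep{CC05}. Apply Helly's theorem to the constraints and the open ball of radius $\|\A(G)\|$. It shows that some $D$ or fewer constraints already determine $\A(G)$, so deleting any other constraint leaves the output unchanged. Hence $d=D$ and $\delta=0$, and we obtain
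\[
\Reg_T=O\big(\sqrt{D\,\OPT_T}+D\log T\big)
\qquad\text{and}\qquad
\E L_P(\hat\theta)-L^\star=O\big(\sqrt{DL^\star/n}+D/n\big).
\]
No continuity is required. An example is the loss that indicates violation of an arbitrary closed convex constraint. For this loss, uniform convergence fails when $D=2$, and the adversarial regret is linear even when $D=1$.

\textbf{Proper learning of halfspaces.} The same Helly argument applies to the hard-margin support vector machine. Theorem~\ref{thm:batch} thus gives a learner that outputs a halfspace in $\R^D$ and has excess risk $O(\sqrt{DL^\star/n}+D/n)$. The usual bound for empirical risk minimization has an additional $\log(1/L^\star)$ under the root.

\textbf{Partial, multiclass, and set-valued prediction.} For a partial concept class of VC dimension $D$, the one-inclusion predictor gives $d=D$ \citep{AHHM21}. Theorem~\ref{thm:batch} therefore yields the optimal small-loss rate for partial classes. For a multiclass problem of Littlestone dimension $M$, Theorem~\ref{thm:adv} gives regret $O(\sqrt{M\,\OPT_T}+M)$ over any label space, which removes the logarithm from the bound of \citet{HMRST23}. The theorem also applies to list prediction and to set-valued feedback, with $M$ the optimal expected number of mistakes in the realizable case, rounded up.

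\section{Conclusion and limitations}
For binary losses, a guarantee on zero-loss instances implies a square-root small-loss bound on all instances, in random order, with i.i.d.\ data, and in adversarial order. For the framework of \citet{SY26}, this identifies the property that enables small-loss bounds: the ability to solve satisfiable instances with small leave-one-out error.

Several limitations remain. First, our reductions are information-theoretic, since the weights are sums over exponentially many subsets. Polynomial time cannot be expected in general, because proper agnostic learning of halfspaces is NP-hard although the realizable problem is easy. Second, our bounds hold in expectation, and they are optimal as functions of $d$ or $M$ rather than for every individual problem. Third, real-valued losses require a guarantee for the sublevel problem. Some additional assumption is unavoidable, since replacing $\ell$ by $(1+\ell)/2$ removes all nonempty zero-loss instances. However, ours does not recover the dimension-free clustering and low-rank bounds of \citet{SY26}. A scale-sensitive version of the reduction is a natural next question.

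\appendix
\section{Proof of Lemma~\ref{lem:pac}}\label{app:pac}
For a feasible multiset $H$ and $a\in H$, let $P_{H,a}$ be the distribution proportional to weight $m$ on $a$ and weight $1$ on every other occurrence. Let $\A_a(H)$ be the output of the realizable learner on $m$ samples from $P_{H,a}$. The algorithm $\A(H)$ chooses $a\in H$ uniformly and returns $\A_a(H)$. Let $\A(\emptyset)$ be any fixed decision that the learner is allowed to output.

Let $G$ be feasible and $k=|G|$. The claim is trivial for $k\le1$, so assume $k\ge2$ and put $N=k-1+m\ge m+1$. Fix $a\in G$ and $x\in G-a$. A sample of size $m$ from $P_{G,a}$ misses $x$ with probability $(1-1/N)^m\ge1/\mathrm e$. Conditioned on this event, it is an i.i.d.\ sample from $P_{G-x,a}$. The guarantee of the realizable learner on $P_{G,a}$ therefore gives
\[
\varepsilon\ge\sum_{x\in G-a}\frac1{\mathrm eN}\,\ell(\A_a(G-x),x).
\]
Summing over $a$ and dividing by $k-1$, we obtain
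\[
\sum_{x\in G}\ell(\A(G-x),x)\le\frac k{k-1}\,\mathrm e\,\varepsilon N\le6\varepsilon(m+k). \qquad\qed
\]

\section{Proof of Theorem~\ref{thm:adv}}\label{app:adv}
Extend $\A$ to infeasible sequences by its output on the empty sequence. For a set $G$ of rounds, let $\ell_t(G)$ be the expected loss on $x_t$ of $\A$ run on the subsequence $(x_\tau)_{\tau\in G,\,\tau<t}$. Fix an integer $J\ge0$. For $0\le j\le J$, set
\[
\eta_j=2^{-j},\qquad\kappa_j=4^{j-J-1},\qquad I_j=[c_j\eta_j,\eta_j],\quad\text{where }c_j=\prod_{i>j}(1-\eta_i)\ge\frac14 .
\]

\textbf{Level-$j$ procedure.} In round $t$, the procedure receives $x_t$ and a rate $\rho_t\in I_j$, and it reports a score $s_t\in[0,1]$. Before the round, it holds a positive weight $w_{t-1}(G)$ for each $G\subseteq\{1,\dots,t-1\}$, starting from $w_0(\emptyset)=1$. Define
\[
\phi_t(G)=1-(1-\kappa_j)\ell_t(G)\in[\kappa_j,1].
\]
If $j\ge1$, each $G$ has its own copy of the level-$(j-1)$ procedure. This copy receives $x_t$ with the rate
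\[
\rho_t'(G)=2\rho_t\big(1-\eta_j+\eta_j\phi_t(G)\big)\in I_{j-1}
\]
and reports a score $u_t(G)$. Define $\nu_t$ by $1+\nu_t=(1+\rho_t)/\sqrt{1+2\rho_t}$. If $j=0$, put $u_t=\rho_t'=0$ and $\nu_t=\rho_t$. The weights are updated by
\[
w_t(G)=w_{t-1}(G)\sqrt{1+\rho_t'(G)u_t(G)},\qquad w_t(G\cup\{t\})=\nu_t\,\phi_t(G)\,w_t(G).
\]
Both $G$ and $G\cup\{t\}$ inherit the updated copy. The reported score is
\[
s_t=\E_{G\propto w_{t-1}}\big[(1-\eta_j)u_t(G)+\eta_j\phi_t(G)\big].
\]

\begin{lemma}\label{lem:adv}
For all inputs, all rates in $I_j$, and every set $F\subseteq\{1,\dots,T\}$ of rounds whose inputs form a feasible multiset,
\[
\sum_{t\le T}\log(1+\rho_ts_t)\ge\sum_{t\in F}\log(1+\rho_t)-C_j,
\]
where $C_{-1}=0$ and $C_j=C_{j-1}/2+M\log(1/\kappa_j)+18M$.
\end{lemma}
\begin{proof}
We bound $W=\sum_Gw_T(G)$ from above and below.

\emph{Upper bound.} We show that the total weight grows by a factor of at most $1+\rho_ts_t$ in round $t$. For $j=0$, this holds with equality. For $j\ge1$, fix $G$ and drop the indices, so that $\rho\le\eta\le1/2$. Put $a=(1-\eta+\eta\phi)u$ and $b=(1-\eta)u+\eta\phi$. Then $a\le1$ and $b-a=\eta\phi(1-u)$. The two successors of $G$ have total weight $w_{t-1}(G)\sqrt{1+2\rho a}\,(1+\nu\phi)$. By convexity in $\phi$, we have $(1+\nu\phi)^2\le1+\phi\rho^2/(1+2\rho)$. Hence,
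\[
(1+2\rho a)(1+\nu\phi)^2\le1+2\rho a+\phi\rho^2 .
\]
Moreover, $b^2\ge2b\phi-\phi^2$ and $1+\phi-2b=1+(1-2\eta)\phi-2(1-\eta)u\le2(1-u)$. Therefore,
\[
\rho^2(\phi-b^2)\le\rho^2\phi(1+\phi-2b)\le2\rho\eta\phi(1-u)=2\rho(b-a).
\]
The last two displays give $\sqrt{1+2\rho a}\,(1+\nu\phi)\le1+\rho b$. Averaging over $G$ proves the claim, and so $\log W\le\sum_t\log(1+\rho_ts_t)$.

\emph{Lower bound.} Draw $G\subseteq F$ by including each $t\in F$ independently with probability $p_t=\nu_t/(1+\nu_t)$. Restricting the sum $W$ to subsets of $F$ and applying Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log W\ge\sum_{t\in F}\log(1+\nu_t)+\E\sum_{t\in G}\log\phi_t(G)+\frac12\,\E\sum_{t\le T}\log\big(1+\rho_t'(G)u_t(G)\big).
\end{equation}
The inputs indexed by $G$ are feasible, so $\sum_{t\in G}\ell_t(G)\le M$. Concavity gives $\log\phi_t\ge\ell_t\log\kappa_j$. The second term is thus at least $-M\log(1/\kappa_j)$, which settles the case $j=0$.

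For $j\ge1$, apply the induction hypothesis to the copy that belongs to $G$. Since $0\le2\rho_t-\rho_t'\le2\rho_t\eta_j\ell_t(G)$, the last term of \eqref{eq:jensen} is at least
\[
\frac12\sum_{t\in F}\log(1+2\rho_t)-\frac{C_{j-1}}2-\E\sum_{t\in F}\rho_t\eta_j\ell_t(G).
\]
We have $p_t=1-\sqrt{1-\rho_t^2/(1+\rho_t)^2}\ge2\rho_t^2/9$ and $\eta_j\le4\rho_t$, so $\rho_t\eta_j\le18p_t$. The event $t\in G$ is independent of $\ell_t(G)$. Consequently, $\E\sum_{t\in F}p_t\ell_t(G)=\E\sum_{t\in G}\ell_t(G)\le M$. Finally, $\log(1+\nu_t)+\frac12\log(1+2\rho_t)=\log(1+\rho_t)$. Combining these estimates completes the induction.
\end{proof}

\textbf{Learner for a fixed accuracy.} Let $\varepsilon=2^{-J}$, and run the level-$J$ procedure with $\rho_t=\varepsilon$. We have
\[
C_J\le M\sum_{i\ge0}2^{-i}\big(18+(i+1)\log4\big)\le42M .
\]
Apply Lemma~\ref{lem:adv} to a largest feasible set. As in the proof of Lemma~\ref{lem:conflict}, this gives
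\begin{equation}\label{eq:scores}
\sum_t(1-s_t)\le(1+\varepsilon)(\OPT_T+42M/\varepsilon).
\end{equation}
Before round $t$, draw a set $G_J$ in proportion to the level-$J$ weights. Then draw $G_{J-1}$ in proportion to the weights of the copy that belongs to $G_J$, and continue down to $G_0$. Let $\pi_j=\eta_j\prod_{i=j+1}^J(1-\eta_i)$. These numbers sum to one, and unfolding the definition of the score gives
\[
1-s_t=\sum_{j\le J}\pi_j(1-\kappa_j)\,\E\ell_t(G_j).
\]
The learner chooses $j$ with probability proportional to $\pi_j(1-\kappa_j)$ and plays $\A$ on the subsequence indexed by $G_j$. This uses only past inputs. Since $\sum_j\pi_j\kappa_j\le\sum_{j\le J}2^{-j}4^{j-J-1}\le\varepsilon/2$, its expected loss in round $t$ is at most $(1-s_t)/(1-\varepsilon/2)$. By \eqref{eq:scores} and $(1+\varepsilon)/(1-\varepsilon/2)\le1+3\varepsilon\le4$, its regret is at most $3\varepsilon\OPT_T+168M/\varepsilon$.

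\textbf{Removing the accuracy parameter.} The last bound holds for every sequence, so doubling applies. Phase $k=0,1,\dots$ restarts the learner with $\varepsilon=2^{-k}$ and ends when the optimum of its own inputs reaches $M4^k$. Its regret against that optimum is at most $171M2^k$, and the optima of the phases sum to at most $\OPT_T$. If the last phase has index $k\ge1$, then $M4^{k-1}\le\OPT_T$, and the total regret is at most $171M2^{k+1}\le684\sqrt{M\,\OPT_T}$. Otherwise it is at most $171M$. \qed

\section{Lower bound}\label{app:lower}
The constructions below are standard, and we include them for completeness.

\begin{proposition}
For every integer $d\ge1$, there is a problem that satisfies Assumption~\ref{as:loo} with parameters $d$ and $\delta=0$ and has the following properties. Every learner has random-order regret at least $\frac d2\log(1+\frac T{2d})$ on some instance with $\OPT_T=0$. For $d\le L\le T$, every learner has random-order regret at least $\sqrt{dL}/4$ on some instance with $\OPT_T\le L$.
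\end{proposition}
\begin{proof}
Let $\Theta=\Theta_0=[0,1]^d$. An input $(i,u,y)\in\{1,\dots,d\}\times(0,1]\times\{0,1\}$ has loss one when $\one[u\le\theta_i]\ne y$, and loss zero otherwise. There is also a dummy input with loss zero. The algorithm $\A$ sets $\theta_i$ to the largest $u$ that has label $1$ on coordinate $i$, or to $0$ if there is none. On a feasible multiset, it makes at most one leave-one-out error per coordinate.

For the first claim, draw $\theta^\star$ and the pairs $(i_t,u_t)$ independently and uniformly, and label the points by $\theta^\star$. Suppose that $k$ earlier points lie on coordinate $i_t$. With probability $2/(k+2)$, none of them separates $u_t$ from $\theta^\star_{i_t}$. Given this event and the past, the two numbers are independent and uniform in the same interval, so any prediction errs with probability at least $1/4$. Since $\E k=(t-1)/d$, Jensen's inequality shows that the expected loss in round $t$ is at least $d/(2(t-1+2d))$. Summing over $t$ gives the bound.

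For the second claim, let $m=\lfloor L/d\rfloor\ge L/(2d)$. Use $m$ inputs $(i,1,y)$ with independent fair labels on each coordinate, and fill the remaining rounds with dummies. Every learner has expected loss $md/2$. By Khinchine's inequality, $\E\OPT_T\le md/2-d\sqrt{m/8}$. The expected regret is thus at least $\sqrt{dL}/4$.

In both cases, averaging yields a fixed multiset with the stated regret.
\end{proof}
When the inputs are restricted to $u=1$ and the dummy, the same algorithm makes at most $d$ mistakes on any feasible sequence. Hence the term $\sqrt{M\,\OPT_T}$ in Theorem~\ref{thm:adv} is also optimal.

\end{document}
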